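# From π to 2: The Resolution of Polynomial Bases with Iterated Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal polynomial neural operator expands its output in polynomials that satisfy the boundary conditions (BCs) of the equation. Solutions of the heat equation satisfy the same BCs after any even number of differentiations. We ask what is gained by imposing $m$ of these conditions at each endpoint on the polynomials of degree $N$. The answer is an exact law, common to Dirichlet, Neumann, Robin and mixed BCs. Suppose that $2m/N\to(K-E)/(\kappa K)$, where $K$ and $E$ are the complete elliptic integrals of modulus $\kappa$. Then the sharp resolution threshold is the frequency $\pi N/(2K)$, and the largest Galerkin frequency is asymptotic to $\pi N/(2\kappa K)$. As $\kappa$ increases, the number of modes per wavelength falls from $\pi$ to $2$, and the fraction of accurate eigenvalues rises from $2/\pi$ to $1$. That fraction already exceeds 93% when the degree is twice the dimension. We also determine the limiting spectrum, the exponential rate of approximation, and the best error for the heat solution operator.

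**Keywords:** spectral method, neural operator, boundary conditions, points per wavelength, constrained equilibrium measure.

## 1. Introduction

Polynomial spectral methods are a standard tool for non-periodic differential equations, and they have recently been built into neural operators. They carry two well-known penalties relative to Fourier methods. They need $\pi$ modes per wavelength instead of $2$, and their second derivative matrices have eigenvalues of order $N^4$ instead of $N^2$.

The orthogonal polynomial neural operator (OPNO) of Liu et al. [1] uses the compact combinations of Chebyshev polynomials [2], which satisfy the BCs exactly. Its authors argue that this restriction shrinks the hypothesis class while helping approximation. However, it removes only two of $N+1$ dimensions, whereas the heat flows in their experiments obey infinitely many BCs. This suggests a question: how much of the gap between polynomials and Fourier modes can be closed by boundary conditions alone?

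The constant $\pi$ goes back to Gottlieb and Orszag [3]. Weideman and Trefethen [4] found that a fraction $2/\pi$ of the discrete eigenvalues is accurate; see [5] for the Legendre–Galerkin method and [6] for a recent analysis of tau eigenvalues. The known remedies fall roughly into two families. The first replaces polynomials by mapped polynomials [7] or prolate functions [8]. The second uses splines with additional BCs, such as the optimal spaces of [9, 10] and the outlier-free discretizations of [11, 12, 13, 14]. The idea of imposing the higher BCs of the eigenfunctions belongs to this second family. There the resolution is supplied by the knots, and the extra conditions remove the outliers. For a single polynomial, with a number of conditions proportional to its degree, we know of no previous resolution law.

To be precise, let $I=[-1,1]$ and consider

$$
u_t=\nu u_{xx},\qquad B_\pm u:=a_\pm u(\pm1)\pm b_\pm u_x(\pm1)=0, \tag{1}
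$$

where $a_\pm,b_\pm\ge0$ and $a_\pm+b_\pm>0$. Each endpoint thus carries its own Dirichlet, Neumann or Robin BC. For any $L^2$ initial value, differentiation in time gives

$$
B_\pm\,\partial_x^{2j}u(\cdot,t)=0,\qquad j=0,1,2,\dots,\quad t>0. \tag{2}
$$

The OPNO basis enforces $j=0$. In Section 2 we define the spaces that enforce all $j<m$, and in Section 3 we state their resolution law. They have the following properties, which are quantified in Section 4.

**Nearly two modes per wavelength.** If the degree is $L$ times the dimension, the limiting fraction of inaccurate eigenvalues behaves like $4e^{-2L}$ for large $L$.

**No outliers.** Any positive proportion of conditions reduces the largest Galerkin eigenvalue to order $N^2$. A vanishing proportion does not.

**Sparse Galerkin systems.** In a suitable basis, the stiffness matrix is the identity and the mass matrix is pentadiagonal, for every $m$.

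**Independence of the BC type.** None of the limiting constants depends on $a_\pm$ or $b_\pm$.

Our proofs are guided by the constrained equilibrium problems of Rakhmanov [15] and Dragnev and Saff [16], which were applied to Ritz values in [17, 18]. Monien [19] studied a related lattice gas with an attracting charge at the origin. A saturated interval flanked by two bands, described by elliptic integrals, occurs for a Gaussian field in [20]. The arguments below are direct and use no theorem from these works.

## 2. Polynomial spaces with iterated BCs

Let $\mathcal H=L^2(I)$. In the pure Neumann case $a_+=a_-=0$, the constants are reproduced exactly, so we discard them and let $\mathcal H$ consist of the functions of mean zero. The operator $A=-d^2/dx^2$ with the BCs (1) is positive and self-adjoint on $\mathcal H$. Denote its eigenvalues by $\lambda_k=\omega_k^2$, with $0<\omega_1<\omega_2<\cdots$, and its orthonormal eigenfunctions by $e_k$.

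Let $\mathbb P_N$ be the polynomials of degree at most $N$. For $N\ge2m\ge2$, define

$$
V_{N,m}=\{p\in\mathbb P_N\cap\mathcal H:\ B_\pm p^{(2j)}=0,\ 0\le j<m\}.
$$

For $m=1$ this is the space of the OPNO basis, apart from the discarded constants. Its dimension, which we call the number of modes, is $n=N+1-2m$, or $N-2m$ in the pure Neumann case (Appendix A).

We write $P$ for the orthogonal projection onto $V_{N,m}$. The Galerkin eigenvalues $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $PA$ on $V_{N,m}$. The banded linear system that motivates the OPNO layer survives for all $m$.

**Proposition 2.1 (Sparsity).** *The space $V_{N,m}$ has a basis $\psi_1,\dots,\psi_n$ such that $\langle A\psi_i,\psi_j\rangle=\delta_{ij}$, and $\langle\psi_i,\psi_j\rangle=0$ for $|i-j|>2$.*

## 3. The resolution law and its constants

### 3.1. Brief introduction to the elliptic parameters

For $0\le\kappa<1$, let

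$$
K=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\kappa^2\sin^2\theta}},\qquad E=\int_0^{\pi/2}\sqrt{1-\kappa^2\sin^2\theta}\,d\theta,
$$

and put

$$
\gamma=\frac{K-E}{\kappa K},\qquad \alpha=\frac{\pi}{2K},\qquad \beta=\frac{\pi}{2\kappa K},\qquad \eta=\frac1{(1-\gamma)K}. \tag{3}
$$

At $\kappa=0$ these are $\gamma=0$, $\alpha=1$, $\beta=\infty$ and $\eta=2/\pi$. Both $\gamma$ and $\eta$ increase strictly to $1$ as $\kappa\to1$ (Appendix B). We may therefore regard all these quantities as continuous functions of $\gamma\in[0,1)$.

Next, let

$$
q(t)=\frac{1-\gamma t^2/(\alpha\beta)}{t^2\sqrt{|(1-t^2/\alpha^2)(1-t^2/\beta^2)|}},
$$

and define a density and a rate function by

$$
\rho(s)=\begin{cases}1,&0\le s\le\alpha,\\ 1-\int_\alpha^s q(t)\,dt,&\alpha<s<\beta,\\ 0,&s\ge\beta,\end{cases}
\qquad
\Phi(s)=\int_s^\alpha(t-s)q(t)\,dt\quad(0<s\le\alpha). \tag{4}
$$

We have $0<\rho<1$ on $(\alpha,\beta)$ and $\Phi>0$ on $(0,\alpha)$.

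### 3.2. Resolution of the spaces

Let $\Pi_s$ be the orthogonal projection onto the span of the $e_k$ with $\omega_k\le sN$. The following results are proved in Appendix C.

**Theorem 3.1 (Resolution Law).** *Let $m=m(N)\ge1$ and $2m/N\to\gamma\in[0,1)$ as $N\to\infty$.*

1. *If $s<\alpha$, then $\|(1-P)\Pi_s\|\to0$ exponentially in $N$. If $s>\alpha$, then $\|(1-P)\Pi_s\|\to1$.*
2. *The largest Galerkin eigenvalue satisfies $\mu_n/N^2\to\beta^2$.*
3. *For every $s>0$,*
$$
\frac1N\#\{j:\mu_j\le s^2N^2\}\to\frac2\pi\int_0^s\rho(t)\,dt.
$$
4. *Let $j/n\to\theta$. If $\theta<\eta$, then $\mu_j-\lambda_j\to0$ exponentially. If $\theta>\eta$, then $\liminf\mu_j/\lambda_j>1$.*

At the threshold frequency $\alpha N$, the interval contains $\alpha N/\pi$ wavelengths. The number of modes per wavelength therefore tends to $\pi(1-\gamma)/\alpha$, which equals

$$
\frac2\eta=2\int_0^{\pi/2}\frac{1-\kappa\sin^2\theta}{\sqrt{1-\kappa^2\sin^2\theta}}\,d\theta. \tag{5}
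$$

The classical constants $\pi$ and $2$ are the values of this integral at $\kappa=0$ and $\kappa=1$.

**Theorem 3.2 (Sharp exponential rate).** *Let $0<\gamma<1$ and $2m=\gamma N+O(1)$. There is a constant $C$ such that, for all large $N$ and all $j$ with $\omega_j\le\alpha N$,*

$$
N^{-C}\le e^{N\Phi(\omega_j/N)}\|e_j-Pe_j\|\le N^C,\qquad 0\le\mu_j-\lambda_j\le N^Ce^{-2N\Phi(\omega_j/N)}.
$$

For a bounded linear target operator $\mathcal G$, the number $\|(1-P)\mathcal G\|$ is the least worst-case error on the unit ball of $\mathcal H$ among all maps, linear or not, with outputs in $V_{N,m}$. If the $n$-dimensional output space may be chosen freely, the least error is the $(n+1)$-st singular value of $\mathcal G$. The two errors compare as follows.

**Corollary 3.3 (Best operator errors).** *Under the assumptions of Theorem 3.1, for every $r>0$,*

$$
\|(1-P)A^{-r/2}\|=(\eta^{-r}+o(1))\,\lambda_{n+1}^{-r/2}.
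$$

*Moreover,*

$$
\sup_{\nu>0}\Big|\,\|(1-P)e^{-\nu A}\|-\big(e^{-\nu\lambda_{n+1}}\big)^{\eta^2}\Big|\to0.
$$

## 4. Examples

All numbers in this section are evaluations of the limiting formulas.

### 4.1. Example 1: The Galerkin spectrum

Since $\omega_n\sim\pi n/2$, Theorem 3.1 gives $\mu_n/\lambda_n\to(\eta/\kappa)^2$. The ratio of degree to dimension tends to $L=1/(1-\gamma)$.

| $\kappa$ | $\gamma$ | $L$ | accurate fraction $\eta$ | modes per wavelength | $\lim\mu_n/\lambda_n$ |
|---|---|---|---|---|---|
| $0$ (OPNO basis) | 0 | 1 | 0.637 | 3.14 | $\infty$ |
| $\sin15^\circ$ | 0.131 | 1.15 | 0.720 | 2.78 | 7.73 |
| $\sin30^\circ$ | 0.259 | 1.35 | 0.801 | 2.50 | 2.56 |
| $\sin45^\circ$ | 0.384 | 1.62 | 0.876 | 2.28 | 1.53 |
| $\sin60^\circ$ | 0.506 | 2.03 | 0.939 | 2.13 | 1.18 |
| $\sin75^\circ$ | 0.633 | 2.72 | 0.984 | 2.03 | 1.04 |

The Fourier values are approached exponentially fast:

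$$
1-\eta\sim4e^{-2L},\qquad(\eta/\kappa)^2-1\sim8e^{-2L}\qquad(L\to\infty). \tag{6}
$$

### 4.2. Example 2: Heat diffusion equation

The operator $e^{-\nu A}$ is the target in Experiment 2 of [1], and in Experiment 3 after the boundary data are subtracted. Let $\nu\to0$, and choose $n$ so that the error of the best $n$-dimensional output space tends to $\varepsilon\in(0,1)$. By Corollary 3.3, the best error with $n$ OPNO modes tends to $\varepsilon^{4/\pi^2}$. With iterated BCs it tends to $\varepsilon^{\eta^2}$. For $\varepsilon=10^{-6}$ and $\kappa=\sin60^\circ$, these limits are $3.7\times10^{-3}$ and $5.1\times10^{-6}$.

### 4.3. Example 3: Tensor products

On the cube $I^D$, the exact and Galerkin eigenvalues are sums of one-dimensional ones. Match them by multi-indices with $j_i/n\to\theta_i$. By Theorem 3.1(4), the error is exponentially small if every $\theta_i<\eta$, and the relative error stays away from zero if some $\theta_i>\eta$. The accurate fraction is thus $\eta^D$. For $D=3$ and $\kappa=\sin60^\circ$, it rises from 26% to 83%.

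### 4.4. Discussion of the hypothesis class

At a fixed degree, the conditions remove a proportion $\gamma$ of the modes and multiply the resolved frequency by $\alpha$. Expanding (3) gives $\alpha=1-\gamma^2+O(\gamma^4)$. The saving in dimension is therefore of first order, while the loss in resolution is of second order. This is a quantitative form of the argument in [1, Section 4.5].

The gain is per mode, and it is paid for by a higher degree. Our lower bounds apply to any model whose output is truncated to $V_{N,m}$. The networks trained in [1] apply their final projection at the grid resolution, so the 40 modes of their kernels are not the $n$ of these bounds. Finally, the extra conditions are appropriate only for targets satisfying (2). Burgers' equation with Neumann BCs has nonlinear higher conditions and is not covered.

## 5. Conclusion

Boundary conditions alone can bring polynomials arbitrarily close to Fourier efficiency per mode, and (3) gives the exact tradeoff. Imposing $o(N)$ conditions leaves the constant $\pi$ unchanged. Any positive proportion lowers it and removes the outliers, while the Galerkin system stays pentadiagonal. We have not constructed a quasi-linear transform for these spaces or studied their effect on training. Whether the same law holds for variable coefficients remains open.

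## Appendix A. The eigenfunctions and their properties

Put $r_\pm(\omega)=(a_\pm^2+b_\pm^2\omega^2)^{1/2}$, and define $\vartheta_\pm(\omega)\in[0,\pi/2]$ by $\sin\vartheta_\pm=a_\pm/r_\pm$. The function $\cos(\omega(x+1)-\vartheta_-)$ satisfies the left BC. It satisfies the right BC exactly when

$$
\Theta(\omega):=2\omega-\vartheta_-(\omega)-\vartheta_+(\omega)\in\pi\mathbb Z.
$$

Since $2\le\Theta'\le C$, we obtain

$$
\omega_k=\pi k/2+O(1),\qquad\tau:=\inf_k(\omega_{k+1}-\omega_k)>0,
$$

and the signs $\sigma_k=\cos\Theta(\omega_k)$ alternate. The normalized eigenfunctions are $e_k=c_k\cos(\omega_k(x+1)-\vartheta_-(\omega_k))$, with $c_k>0$ and $c_k\to1$. Set

$$
w_k=\frac{c_k\omega_k}{r_-(\omega_k)},\qquad y_k=\sigma_k\frac{r_-(\omega_k)}{r_+(\omega_k)}.
$$

Green's formula reads $\lambda_k\langle p,e_k\rangle+\langle p'',e_k\rangle=w_k(B_-p+y_kB_+p)$. For a polynomial $p$, iteration gives the finite sum

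$$
\langle p,e_k\rangle=w_k\sum_{j\ge0}(-1)^j\lambda_k^{-j-1}\big(B_-p^{(2j)}+y_kB_+p^{(2j)}\big). \tag{A.1}
$$

Let $N_M=2M-1$, except that $N_M=2M$ in the pure Neumann case. The space $\mathbb P_{N_M}\cap\mathcal H$ has dimension $2M$, and on it only the terms $j<M$ occur in (A.1). By completeness of the $e_k$, the map $p\mapsto(B_\pm p^{(2j)})_{j<M}$ is injective on this space. It is therefore a bijection onto $\mathbb R^{2M}$.

Taking $M=m$ shows that the $2m$ conditions defining $V_{N,m}$ are independent, which gives the dimension formula. Taking $M>m$ gives the following description.

**Lemma A.1.** *Let $d=M-m\ge1$. The coefficient sequences of the elements $v\in V_{N_M,m}$ are exactly*

$$
\langle v,e_k\rangle=w_k\lambda_k^{-M}\big(f(\lambda_k)+y_kg(\lambda_k)\big),\qquad f,g\in\mathbb P_{d-1}.
$$

*Proof of Proposition 2.1.* For fixed $m$, the spaces $V_{N,m}$ are nested and their dimensions grow by one. Apply Gram–Schmidt along this chain in the inner product $\langle A\cdot,\cdot\rangle$. Since $A^{-1}V_{N,m}\subset V_{N+2,m}$, we have $A^{-1}\psi_i\in\operatorname{span}(\psi_1,\dots,\psi_{i+2})$. Hence $\langle\psi_i,\psi_j\rangle=\langle A(A^{-1}\psi_i),\psi_j\rangle=0$ for $j>i+2$. ∎

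## Appendix B. The equilibrium density

Let $\kappa'=\sqrt{1-\kappa^2}$, and let $K',E'$ be the integrals of modulus $\kappa'$. We use three standard facts [21]:

$$
KE'+EK'-KK'=\frac\pi2,\qquad\frac{dK}{d\kappa}=\frac{E-\kappa'^2K}{\kappa\kappa'^2},\qquad K=\log\frac4{\kappa'}+o(1)\quad(\kappa\to1).
$$

Formula (5) follows from $1/\eta=K-(K-E)/\kappa$. Differentiating under the integral gives

$$
\frac{d}{d\kappa}\frac1\eta=-\frac{1-\kappa}{\kappa}\frac{dK}{d\kappa}<0.
$$

Thus $\eta$ increases from $2/\pi$ to $1$, and $\gamma=1-1/(\eta K)$ increases from $0$ to $1$. As $\kappa\to1$, the derivative above tends to $-1/2$. Hence $1-\eta\sim(1-\kappa)/2\sim4e^{-2K}$ and $L=\eta K=K+o(1)$, which proves (6).

For $\kappa>0$ we also have

$$
\int_0^{\pi/2}\frac{\kappa\sin^2\theta-\gamma}{\sqrt{1-\kappa^2\sin^2\theta}}\,d\theta=0. \tag{B.1}
$$

It follows that $\gamma<\kappa$, so $q>0$ on $(0,\beta)\setminus\{\alpha\}$. For $\gamma=0$, direct integration gives $\rho(s)=1-\sqrt{1-s^{-2}}$ for $s>1$.

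The substitution $t=\alpha u$ in (4) shows that $\rho(s)$ is continuous in $\gamma\in[0,1)$ wherever $s\ne\alpha,\beta$. Since $0\le\rho\le1$ by the next lemma, $\int_0^s\rho$ is continuous in $\gamma$ for every $s$.

**Lemma B.1.** *Let $0<\gamma<1$. Then $\rho$ is continuous, decreases strictly from $1$ to $0$ on $[\alpha,\beta]$, and satisfies $\frac2\pi\int_0^\beta\rho=1-\gamma$. For a suitable constant $c_0$, the formula*

$$
\Phi(s)=\frac1\pi\int_0^\beta\log|s^2-t^2|\,\rho(t)\,dt-\log s-c_0 \tag{B.2}
$$

*extends the function in (4) to $(0,\infty)$. The extension vanishes on $[\alpha,\beta]$ and decreases strictly on $(0,\alpha]$ and on $[\beta,\infty)$. As $s\to\infty$, it equals $-\gamma\log s+O(1)$.*

*Proof.* The substitution $t=\alpha(1-\kappa'^2\sin^2\theta)^{-1/2}$ gives

$$
\int_\alpha^\beta q=\frac{E'}\alpha-\frac{\gamma K'}\beta=\frac2\pi(KE'+EK'-KK')=1.
$$

This proves the continuity and monotonicity of $\rho$.

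Extend $\rho$ evenly, define $\Phi$ by (B.2), and set

$$
W(z)=\frac1\pi\int_{-\beta}^\beta\frac{\rho(t)}{z-t}\,dt-\frac1z,\qquad\operatorname{Im}z>0.
$$

Since $\rho$ is Hölder continuous, $W$ extends continuously to $\mathbb R\setminus\{0\}$. Thus $\Phi$ is $C^1$ on $(0,\infty)$, with $\Phi'=\operatorname{Re}W$.

Let $R(z)=\sqrt{(z^2-\alpha^2)(z^2-\beta^2)}$, with cuts $\pm[\alpha,\beta]$ and $R\sim z^2$ at infinity. Then $R$ is even and $R(0)=-\alpha\beta$. Consequently

$$
H(z)=\frac{\gamma z^2-\alpha\beta}{z^2R(z)}-\frac1{z^2}
$$

is holomorphic off the cuts, including at $0$. It is $O(z^{-2})$ at infinity and has inverse square root singularities at the endpoints. On the cuts, $\operatorname{Im}H(t+i0)=-\rho'(t)$. Cauchy's formula and integration by parts give

$$
H(z)=\frac1\pi\int\frac{\rho'(t)}{z-t}\,dt=W'(z)-\frac1{z^2},
\qquad\text{so}\qquad
W'(z)=\frac{\gamma z^2-\alpha\beta}{z^2R(z)}.
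$$

Comparing the coefficients of $z^{-2}$ at infinity yields the mass of $\rho$, and with it the behavior of $\Phi$ at infinity.

Taking boundary values, we find $\Phi''=q$ on $(0,\alpha)$, $\Phi''=0$ on $(\alpha,\beta)$, and $\Phi''=-q$ on $(\beta,\infty)$. Since $\Phi'(\infty)=0$, we have $\Phi'(\beta)=\int_\beta^\infty q$. The substitution $t=\beta/\sin\theta$ turns this integral into $1/\beta$ times (B.1), so it vanishes.

Therefore $\Phi$ is constant on $[\alpha,\beta]$, and we choose $c_0$ to make it zero there. Integrating twice from $\alpha$ gives (4) and the monotonicity on $(0,\alpha]$. On $(\beta,\infty)$, the function $q$ changes sign once, from positive to negative, and has integral zero. Hence $\Phi'(s)=-\int_\beta^sq<0$ there. ∎

## Appendix C. Proof of the Resolution Law

We first treat *model spaces* $V=V_{N_M,m}$, where

$$
0<\gamma<1,\qquad 2M=N+O(1),\qquad2m=\gamma N+O(1).
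$$

Their dimension is $2d$, with $d=M-m=(1-\gamma)N/2+O(1)$. The general case will follow by inclusion.

Throughout, $N$ is large and $s_k=\omega_k/N$. Constants $C$ may change from line to line, but do not depend on $N$, $j$ or $k$. For positive quantities, $x\approx y$ means $|\log(x/y)|\le C\log(N+k)$.

### C.1. Interpolation in the frequency domain

The idea is to select $2d$ frequencies distributed according to $\rho$, and to parametrize $V$ by its coefficients at those frequencies.

There is a union $S$ of $d$ pairs $\{2i-1,2i\}$ with the following properties.

- **(S1)** $\{k:s_k\le\alpha\}\subset S\subset\{k:s_k\le\beta\}$.
- **(S2)** Each class $S^\pm=\{k\in S:\sigma_k=\pm1\}$ satisfies $\#\{k\in S^\pm:s_k\le s\}=\frac N\pi\int_0^s\rho+O(1)$, uniformly in $s$.
- **(S3)** Some pair outside $S$ has both of its values $s_k$ in $[\alpha,\beta]$.

To construct it, let $F(x)=\frac N\pi\int_0^{\pi x/N}\rho$, and select the $i$-th pair when $\lfloor F(i)\rfloor>\lfloor F(i-1)\rfloor$. Since $0\le F'\le1$, exactly $\lfloor F(i)\rfloor$ of the first $i$ pairs are selected. The total is $d+O(1)$ by Lemma B.1. Each pair contains one index of each sign, with frequencies $\pi i+O(1)$, so (S2) holds.

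Changing $O(1)$ pairs near $\alpha$ and $\beta$ gives (S1). Between these points, the selected and unselected pairs both number at least a constant times $N$. A further $O(1)$ changes make the total exactly $d$, and (S3) holds as well.

**Lemma C.1.** *The space $V$ has a basis $(\ell_j)_{j\in S}$ with $\langle\ell_j,e_k\rangle=\delta_{jk}$ for $k\in S$. For $k\notin S$, either*

$$
|\langle\ell_j,e_k\rangle|\approx e^{N(\Phi(s_k)-\Phi(s_j))} \tag{C.1}
$$

*or $\langle\ell_j,e_k\rangle=0$. The first alternative holds whenever $\sigma_j=\sigma_k$.*

*Proof.* For any $k\ge1$, let $S_k=\{i\in S:\sigma_i=\sigma_k,\ i\ne k\}$. We first show that

$$
X_k:=s_k^{-2M}\prod_{i\in S_k}|s_k^2-s_i^2|\approx e^{N(\Phi(s_k)+c_0)}. \tag{C.2}
$$

Consider $h(t)=\log\max(|s_k-t|,\tau/N)+\log(s_k+t)$. Its supremum norm and total variation on $[0,\beta]$ are $O(\log(N+k))$. Integration by parts and (S2) give

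$$
\sum_{i\in S_k}\log|s_k^2-s_i^2|=\sum_{i\in S_k}h(s_i)=\frac N\pi\int_0^\beta h\rho+O(\log(N+k)).
$$

Removing the cutoff $\tau/N$ changes the right side by $O(1)$. Since $2M=N+O(1)$ and $s_k\approx1$, formula (B.2) yields (C.2).

Put $\delta=a_+^2b_-^2-a_-^2b_+^2$ and $r_k=r_+(\omega_k)$. Then

$$
y_k^2-y_i^2=\frac{\delta(\lambda_k-\lambda_i)}{r_k^2r_i^2}. \tag{C.3}
$$

For $i\in S\cup\{k\}$ we have $w_i\approx r_i\approx|y_i|\approx1$.

*Case $\delta=0$.* Here $|y_k|$ is a positive constant $y$. The polynomials $f+yg$ and $f-yg$ in Lemma A.1 range independently over $\mathbb P_{d-1}$. Lagrange interpolation in each sign class produces $\ell_j$, with zero coefficients in the other class. For $k\notin S$ with $\sigma_k=\sigma_j$,

$$
|\langle\ell_j,e_k\rangle|=\frac{w_kX_k}{w_jX_j\,|s_k^2-s_j^2|},
$$

and (C.1) follows from (C.2).

*Case $\delta\ne0$.* By (C.3), $|y_k|$ is strictly monotone in $k$. The linear functions $r_-^2$ and $r_+^2$ of $\lambda=\omega^2$ are independent. Thus every $f\in\mathbb P_{d-1}$ is uniquely $r_+^{2d-2}$ times a polynomial of degree less than $d$ in $r_-^2/r_+^2$. Lemma A.1 becomes

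$$
\langle v,e_k\rangle=w_k\lambda_k^{-M}r_k^{2d-2}Q(y_k),\qquad Q\in\mathbb P_{2d-1}.
$$

Lagrange interpolation at the $2d$ distinct points $y_i$, $i\in S$, produces $\ell_j$. For $k\notin S$,

$$
|\langle\ell_j,e_k\rangle|=\frac{w_kY_k}{w_jY_j\,|y_k-y_j|},\qquad
Y_k:=\lambda_k^{-M}r_k^{2d-2}\prod_{i\in S\setminus\{k\}}|y_k-y_i|.
$$

Because $S$ consists of consecutive pairs, every positive monotone sequence $(t_i)$ satisfies

$$
\Big|\sum_{i\in S^+}\log t_i-\sum_{i\in S^-}\log t_i\Big|\le|\log(t_{\max S}/t_1)|.
$$

Apply this to $t_i=|y_k|+|y_i|$, which equals $|y_k-y_i|$ when the signs differ, and then to $t_i=r_i$. With (C.3), we obtain for every $k\ge1$

$$
\prod_{i\in S\setminus\{k\}}|y_k-y_i|\approx\prod_{i\in S_k}|y_k^2-y_i^2|\approx\frac{|\delta|^d}{r_k^{2d}\prod_{i\in S}r_i}\prod_{i\in S_k}|\lambda_k-\lambda_i|.
$$

Hence $Y_k\approx Z_NX_k$, with $Z_N$ independent of $k$. Also $|y_k-y_j|\approx1$ by (C.3). Again (C.1) follows from (C.2). ∎

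For each fixed $s\ge\alpha$, the lemma implies

$$
\sum_{k\notin S,\ s_k>s}\lambda_k^2\langle\ell_j,e_k\rangle^2\le N^Ce^{2N(\Phi(s)-\Phi(s_j))}. \tag{C.4}
$$

Indeed, choose $t_0\ge2$ such that $\Phi(t)\le\Phi(s)-\frac\gamma2\log t$ for $t\ge t_0$. There are $O(N)$ terms with $s_k\le t_0$, and the monotonicity of $\Phi$ bounds each of them. The remaining terms are controlled by $\sum_{s_k>t_0}(Ns_k)^Cs_k^{-\gamma N}=O(N^{C+1})$.

By (S1), every $k\notin S$ has $s_k>\alpha$, and every $j\in S$ has $\Phi(s_j)\ge0$. Taking $s=\alpha$ in (C.4) gives

$$
\|A(\ell_j-e_j)\|\le N^Ce^{-N\Phi(s_j)}\le N^C. \tag{C.5}
$$

In particular, $\mathcal Ju=\sum_{j\in S}\langle u,e_j\rangle\ell_j$ defines a projection onto $V$ with $\|\mathcal J\|+\|A\mathcal J\|\le N^C$.

### C.2. Approximation of the low frequencies

We now prove Theorem 3.2. Let $0<s\le\alpha$, $u\in\operatorname{ran}\Pi_s$ and $z=\mathcal Ju-u$. By (S1), (C.5) and the monotonicity of $\Phi$,

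$$
\|z\|+\|Az\|\le N^Ce^{-N\Phi(s)}\|u\|,
$$

uniformly in $s$. Therefore

$$
\|(1-P)\Pi_s\|\le N^Ce^{-N\Phi(s)}, \tag{C.6}
$$

which contains the upper bound for $\|e_j-Pe_j\|$.

Since $z$ is orthogonal to all $e_k$ with $k\in S$, we have

$$
\|\mathcal Ju\|\ge\|u\|,\qquad\langle A\mathcal Ju,\mathcal Ju\rangle=\langle Au,u\rangle+\langle Az,z\rangle.
$$

The min–max principle, applied to the $j$-dimensional space $\mathcal J(\operatorname{ran}\Pi_{s_j})$, gives $0\le\mu_j-\lambda_j\le N^Ce^{-2N\Phi(s_j)}$.

For the lower bound, use (S3) to choose $k\notin S$ with $s_k\in[\alpha,\beta]$ and $\sigma_k=\sigma_j$. The vector

$$
u=e_k-\sum_{i\in S}\langle\ell_i,e_k\rangle e_i
$$

is orthogonal to every $\ell_i$, and hence to $V$. Lemma C.1 gives $\|u\|\le N^C$ and $|\langle u,e_j\rangle|\ge N^{-C}e^{-N\Phi(s_j)}$. The required bound follows from $\|e_j-Pe_j\|\ge|\langle u,e_j\rangle|/\|u\|$.

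This proves Theorem 3.2 for model spaces. If $N$ is not of the form $N_M$, then $V_{N,m}$ lies between the model spaces $V_{N-1,m}$ and $V_{N+1,m}$. Both satisfy the estimates with the same scale $N$. Distances and Galerkin eigenvalues are monotone under inclusion, so the theorem follows in general. ∎

### C.3. The Galerkin spectrum of a model space

Fix $s>\beta$. For $v=\mathcal Jv\in V$, (S1) and (C.4) give

$$
\|A(1-\Pi_s)v\|\le N^Ce^{N\Phi(s)}\|v\|.
$$

Since $\Phi(s)<0$, we get $\langle Av,v\rangle\le(s^2N^2+o(1))\|v\|^2$, uniformly in $v$. Hence

$$
\limsup\mu_n/N^2\le\beta^2. \tag{C.7}
$$

Next, compare the two operators $A_0=N^{-2}\mathcal JA$ and $A_1=N^{-2}PA$ on $V$. The first is diagonal, with $A_0\ell_j=s_j^2\ell_j$. The second has eigenvalues $\mu_j/N^2$. Both have norm at most $N^C$.

If $v\in V$ satisfies the two further conditions $B_\pm v^{(2m)}=0$, then $Av\in V$. Consequently

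$$
\dim(1-P)AV\le2,\qquad\operatorname{rank}(A_1-A_0)\le2. \tag{C.8}
$$

The first inequality holds for every $V_{N,m}$, by the same argument.

By (S1) and (C.7), the function

$$
G(\zeta)=\sum_{j=1}^{2d}\log(1-\zeta\mu_j/N^2)-\sum_{j\in S}\log(1-\zeta s_j^2)
$$

is holomorphic near the disc $|\zeta|\le\zeta_0=1/(2\beta^2+2)$, and $G(0)=0$. On this disc,

$$
(1-\zeta A_0)^{-1}v=\sum_{j\in S}\frac{\langle v,e_j\rangle}{1-\zeta s_j^2}\,\ell_j,
$$

so $\|(1-\zeta A_0)^{-1}\|\le N^C$. The rank bound (C.8) now gives

$$
e^{\operatorname{Re}G(\zeta)}=\big|\det\big(1-\zeta(1-\zeta A_0)^{-1}(A_1-A_0)\big)\big|\le(1+N^C)^2.
$$

Carathéodory's inequality bounds the $r$-th Taylor coefficient of $G$ by $2\zeta_0^{-r}\max_{|\zeta|=\zeta_0}\operatorname{Re}G$. Thus, for each fixed integer $r\ge1$,

$$
\sum_{j=1}^{2d}(\mu_j/N^2)^r-\sum_{j\in S}s_j^{2r}=O(\log N).
$$

The two sets of points have equal size and lie in a fixed compact interval. By the Weierstrass theorem, their counting measures divided by $N$ have the same weak limit. This limit is given by (S2) and has no atoms. Part 3 of Theorem 3.1 therefore holds for model spaces.

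### C.4. Completion of the proof of Theorem 3.1

Now let $V=V_{N,m}$, with $2m/N\to\gamma\in[0,1)$. For any $\gamma'\in(\gamma,1)$ and large $N$, the space $V$ contains a model space $U$ with parameter $\gamma'$. Take $\lfloor\gamma'N/2\rfloor$ conditions at each endpoint and degree $N$ or $N-1$. The codimension of $U$ in $V$ is $(\gamma'-\gamma+o(1))N$.

*Part 3.* By interlacing, the eigenvalue counting functions of $U$ and $V$ differ by at most this codimension. Let $N\to\infty$ and then $\gamma'\downarrow\gamma$, using the continuity of $\int_0^s\rho$ in $\gamma$.

*Part 2.* Since $\rho>0$ on $(0,\beta)$, part 3 gives $\liminf\mu_n/N^2\ge\beta^2$. This suffices when $\gamma=0$. If $\gamma>0$, then $V$ is eventually contained in a model space with any parameter $\gamma''\in(0,\gamma)$. Apply (C.7) and let $\gamma''\uparrow\gamma$.

*Part 4.* We have $\omega_j/N\to s=\alpha\theta/\eta$. If $s<\alpha$, choose $\gamma'>\gamma$ with $\alpha(\gamma')>s$ and apply Theorem 3.2 to $U\subset V$. If $s>\alpha$, then $\int_0^s\rho<s$, so $\int_0^{s'}\rho<s$ for some $s'>s$. Since $j/N\to2s/\pi$, part 3 gives $\mu_j>s'^2N^2$ for large $N$.

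*Part 1.* For $s<\alpha$, apply (C.6) to $U$ with $\alpha(\gamma')>s$.

For $s>\alpha$, fix $0<t'<\alpha<t<s$. By part 3,

$$
\dim\operatorname{ran}\Pi_t-\#\{j:\mu_j\le t^2N^2\}\to\infty.
$$

By (C.8), there is thus a nonzero $w\in\operatorname{ran}\Pi_t$ that is orthogonal to $(1-P)AV$ and to all Galerkin eigenvectors with $\mu_j\le t^2N^2$. Write $v=Pw$ and $u=w-v$. Then $\langle Av,u\rangle=\langle(1-P)Av,w\rangle=0$, and so

$$
0\ge\langle(A-t^2N^2)w,w\rangle=\langle(A-t^2N^2)v,v\rangle+\langle(A-t^2N^2)u,u\rangle.
$$

The first term on the right is positive unless $v=0$. Hence $u\ne0$. After normalization, $u$ is a unit vector orthogonal to $V$ with $\langle Au,u\rangle\le t^2N^2$.

The case already proved gives $\|\Pi_{t'}u\|\le\|\Pi_{t'}(1-P)\|\to0$. With $x=\|\Pi_su\|^2$, it follows that

$$
t^2\ge t'^2x+s^2(1-x)-o(1).
$$

Therefore

$$
\liminf\|(1-P)\Pi_s\|^2\ge\liminf x\ge\frac{s^2-t^2}{s^2-t'^2}.
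$$

Letting $t,t'\to\alpha$ completes the proof. ∎

### C.5. Proof of Corollary 3.3

Let $f$ be positive and nonincreasing on $(0,\infty)$, and let $0<s<\alpha<s'$. Then

$$
f(s'N)\,\|(1-P)\Pi_{s'}\|\le\|(1-P)f(\sqrt A)\|\le f(sN)+f(\omega_1)\,\|(1-P)\Pi_s\|.
$$

The left inequality uses $\|f(\sqrt A)^{-1}\Pi_{s'}\|\le1/f(s'N)$. The right one splits the spectrum at $sN$. Note also that $\alpha N\sim\eta\,\omega_{n+1}$.

For $f(\omega)=\omega^{-r}$, apply Theorem 3.1(1) and let $s,s'\to\alpha$. For $f(\omega)=e^{-\nu\omega^2}$, the same argument is uniform in $\nu$. Indeed, $f\le1$, and $\sup_{x>0}|e^{-xs^2}-e^{-xs'^2}|\to0$ as $s,s'\to\alpha$. ∎
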